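# THE PRICE OF WARRANT: THE EXACT EXPONENT OF CERTIFYING REACH FROM A WINDOW

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral dimension readouts assume a lower bound on reach. Recent work shows that, under a nondegeneracy condition, certifying such a bound from a $d$-dimensional window takes at least $(2^d-1)\log(1/2\delta)$ samples. We determine the true growth in $d$. It is governed by $\lambda=Lr\tau^\star$, the product of the third-order modulus, the window radius and the reach to be certified. In every dimension, for $r\le\tau^\star/2$ and $\lambda\ge12$, the base $2$ can be replaced by $\lambda/6$, and base $3\lambda$ suffices. For windows small against $\tau^\star$ we find the base exactly: the sample complexity is $(b+o(1))^d$, where $b$ is the value of an extremal problem on the four-dimensional ball. The optimal certificate has power uniformly over curved windows, in any ambient dimension, with unknown tangent space and density. The exponential cost begins at a sharp threshold. For certificates that must accept flat windows, the cost jumps from at most $d+1$ samples to exponentially many at a critical $\lambda$ between $1/\sqrt2$ and $1$.

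## 1 Introduction

Local principal component analysis reveals the dimension of a manifold when the neighbourhood is small compared with the reach. Anonymous (2026) calls this hypothesis the *warrant* of the readout and asks whether the neighbourhood can supply it. Theorem 4.2 of that paper shows that a certificate for reach $\tau^\star$ needs
$$n\ge(2^d-1)\log\tfrac1{2\delta}\qquad\text{whenever }c_0Lr\tau^\star>6. \tag{1}$$
Here $r$ is the window radius, $L$ bounds third derivatives, and $c_0$ depends on a cutoff function. The bound holds under every observation channel. It comes with no upper bound, so it leaves open what the correct base is and where the exponential cost begins. This paper addresses both questions in terms of the dimensionless parameter
$$\lambda:=Lr\tau^\star .$$

**The base is of order $\lambda$.** Curvature $1/\tau^\star$ can be built up over a distance of order $r/\lambda$, and over no shorter distance. This gives explicit upper and lower bounds of the form $(\Theta(\lambda))^d\log(1/\delta)$ (Theorem 3.3).

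**The exact base is a four-dimensional quantity.** A curvature violation consists of a point and a direction, so it lies in a plane through the anchor. A sample of size $\theta^{-d}$ comes no closer to that plane than about $\theta r$. Farther out, concentration of measure reveals the average of the window over rotations fixing the plane. Certification therefore reduces to asking whether a rotationally symmetric violation can be hidden in a cylinder of radius $\theta r$. The answer is the same in all dimensions $d\ge4$, and it gives the sample complexity exactly on the exponential scale (Theorem 4.2).

**Below a threshold the obstruction disappears.** There is a critical $\lambda$ above which the cost is exponential and below which it is subexponential (Theorem 5.1).

### 1.1 Contributions

Our main result is the exact exponent. Its upper half is a new certificate built from local averages around planes, and its lower half holds under every observation channel. No channel-independent lower bound can therefore have a larger base in that regime. We also strengthen (1) at each finite $d$, match the stronger bound up to an absolute constant in the base, and replace the sufficient condition in (1) by a sharp threshold. Appendix A records the limits of these claims, and Appendices B–E contain the proofs.

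## 2 Related work

Reach is due to Federer (1959). Its estimation was studied by Aamari et al. (2019) and Berenfeld et al. (2022). Aamari, Berenfeld & Levrard (2023) obtained the minimax rate $n^{-(k-2)/d}$ for $C^k$ manifolds, up to logarithms. These results fix $d$ and have constants depending on it, so they do not determine the growth in $d$ at fixed accuracy. Fefferman et al. (2016) and Choi (2026) test or certify that data lie *near* some manifold of large reach, which does not bound the reach of the sampled manifold.

The closest result on growth in $d$, apart from (1), concerns function recovery. Krieg (2019) finds the cost of deterministic uniform recovery of smooth functions on the cube up to a factor $C^d$, using radial bumps with dimension-free derivative bounds. Theorem 3.3 is an estimate of that kind. Theorem 4.2 removes the factor $C^d$, and we know of no earlier exact exponent for reach or curvature.

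Several tools are borrowed. The lower bounds use Le Cam's two-point method in the form given by Anonymous (2026). Describing an optimal error through the largest perturbation invisible to the data is the principle of optimal recovery, due to Smolyak and Bakhvalov; see Donoho (1994) for its statistical form. Our screening step uses an elementary case of the Remez inequality of Brudnyi & Ganzburg (1973), and Yomdin (2020) relates such inequalities to derivative bounds. Rotational averaging, Lévy's inequality, perfect splines and logarithmic cutoffs are classical.

## 3 Certification theory

### 3.1 The observation model

The anchor is the origin of $\mathbb R^D$, with $D>d\ge2$. Derivatives carry the operator norm, and $[f]$ denotes the Lipschitz constant of $D^2f$.

**Definition 3.1 (Window).** Let $T$ be a $d$-dimensional subspace, and let $f:T\cap\bar B(0,r)\to T^\perp$ be $C^2$ with $f(0)=0$, $Df(0)=0$ and $\|Df\|\le1$. The associated *window* is $W=\operatorname{graph}(f)\cap\bar B(0,r)$. Its *modulus* is $[f]$, and its *reach* is given by Federer's formula
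$$\frac1{\tau(W)}=\sup_{y\ne y'\in W}\frac{2\operatorname{dist}(y'-y,T_y)}{|y'-y|^2},$$
where $T_y$ is the tangent space of the graph at $y$. A law on $W$ is *admissible* if it has a density with respect to volume whose supremum is at most $\ell$ times its infimum. Here $\ell\ge1$ is given.

We use the reach of the window because the global reach can be destroyed outside the window without affecting the data. A test receives $n$ i.i.d. points. It knows the anchor and the class parameters, including $d$. It does not know $T$, $f$ or the density. An *observation channel* is a fixed Markov kernel applied to the sample before the test sees it.

**Definition 3.2 (Certificates).** Fix $\delta\in(0,\frac12)$ and $\eta\in[0,1)$. A window is *unwarranted* if $[f]\le L$ and $\tau(W)<\tau^\star$. It is *$\eta$-warranted* if $[f]\le\eta L$ and $1/\tau(W)\le\eta/\tau^\star$. A test is *sound* if it accepts with probability at most $\delta$ under every admissible law on every unwarranted window. We consider the least $n$ at which some sound test accepts with probability at least $1-\delta$:

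- $N_{\rm one}$, if this is required for the uniform law on at least one $\frac12$-warranted window;
- $N_\eta$, if it is required for every admissible law on every $\eta$-warranted window.

The power requirement in (1) is that of $N_{\rm one}$. The $0$-warranted windows are the flat discs, and $N_{\rm one}\le N_0\le N_\eta$.

### 3.2 Bounds in every dimension

**Theorem 3.3 (The order of the base).** *Let $r\le\tau^\star/2$.*

*(i) If $\lambda\ge12$, then under every observation channel*
$$N_{\rm one}\ge\big((\lambda/6)^d-1\big)\log\tfrac1{2\delta}.$$

*(ii) If $\lambda\ge\frac12$, then*
$$N_{\rm one}\le N_0\le d+\Big\lceil\big(\ell\,(3\lambda)^d+1\big)\log\tfrac1\delta\Big\rceil .$$

This includes the case $\tau^\star=4r$ emphasised by Anonymous (2026). The bump used there has zero slope at its centre and at its radius $R$. Its second derivative along a radius thus has mean zero, and is at most $LR/2$ in size at the centre. Hence $c_0\le\frac12$, and the condition in (1) forces $\lambda>12$. Under that condition the base in (i) is strictly larger than $2$, and it is unbounded in $\lambda$.

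## 4 The exact exponent

Let $\mathbb B$ be the closed unit ball of $\mathbb R^2\times\mathbb R^2$, with points $(a,z)$. A *profile* is a $C^2$ function $g:\mathbb B\to\mathbb R$ with $g(0)=0$ that depends on $z$ only through $\rho=|z|$. We also write it as $g(a,\rho)$, and $\partial_1$ denotes differentiation in $a_1$.

**Definition 4.1 (Hidden pair).** For $0<\theta<1$, a *$\theta$-pair* consists of profiles $g_0,g_1$ such that

- (a) $\|D^2g_0\|\le\eta$ and $[g_0]\le\eta\lambda$;
- (b) $[g_1]\le\lambda$, and $\partial_1^2g_1(a_0,0)\ge1$ for some $|a_0|\le1$;
- (c) $g_0=g_1$ wherever $|z|\ge\theta$.

Let $b_\eta(\lambda)$ be the supremum of $1/\theta$ over all such pairs, or $1$ if there are none.

This number is finite by Theorem 5.1(i) below.

**Theorem 4.2 (Exact cost of a reach certificate).** *Fix $\lambda>0$, $\eta\in[0,1)$ and $\delta\in(0,\frac12)$. Consider any sequence of problems with $Lr\tau^\star=\lambda$ and*
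$$d\to\infty,\qquad r/\tau^\star\to0,\qquad \log\ell=o(d),\qquad D>d\text{ arbitrary}. \tag{2}$$
*Then*
$$N_\eta^{1/d}\longrightarrow b_\eta(\lambda).$$
*The lower bound holds already for uniform laws in codimension one, and under every observation channel.*

Regime (2) covers the reach level $\tau^\star\asymp r\sqrt{\ell(d+2)}$ that Anonymous (2026) gives as the geometric sufficient condition for the max-gap readout. No rate is imposed on $r/\tau^\star$. Thus, for each $\epsilon>0$, the base is also within $\epsilon$ of $b_\eta(\lambda)$ at every sufficiently small *fixed* ratio, once $d$ is large.

## 5 Where the exponential cost begins

A $\theta$-pair remains one when $\lambda$ increases, so $b_\eta$ is nondecreasing. Put
$$\lambda_c(\eta):=\inf\{\lambda:b_\eta(\lambda)>1\}.$$
By Theorem 4.2, $N_\eta$ is $e^{o(d)}$ below $\lambda_c(\eta)$ and $e^{\Theta(d)}$ above it.

**Theorem 5.1 (Size of the base and the threshold).** *Let $\Lambda=\lambda(1+\eta)/(1-\eta)$.*

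*(i) If $\Lambda\le1/\sqrt2$, then $b_\eta(\lambda)=1$. Otherwise $b_\eta(\lambda)\le2\Lambda^2/\sqrt{4\Lambda^2-1}$.*

*(ii) If $\lambda\ge1-\eta$, then $b_\eta(\lambda)>\max\{1,\ \lambda/(2(1-\eta))\}$.*

*(iii) In regime (2), if $\lambda<\lambda_c(0)$, then $N_0\le d+1$ for all large $d$.*

In particular,
$$\frac{1-\eta}{\sqrt2\,(1+\eta)}\le\lambda_c(\eta)\le1-\eta,
\qquad
\frac\lambda2<b_0(\lambda)\le\frac{\lambda}{\sqrt{1-1/(4\lambda^2)}}\quad(\lambda\ge1).$$

## 6 Conclusion

The cost of certifying reach is set by how quickly curvature may change across the window. For small windows in high dimension, its exponent is determined by the thinnest cylinder that can hide a violation. If no proper cylinder can hide one, the cost is subexponential.

## A Scope of the claims

We characterise $b_\eta$ and $\lambda_c$ exactly and bound them explicitly, but we have no closed form for either. Their values refer to Definition 3.1, which imposes the modulus in the chart at the anchor. The exact exponent concerns $N_\eta$ in regime (2). For $N_{\rm one}$, and at a fixed ratio such as $\tau^\star=4r$, Theorem 3.3 determines the base only up to an absolute constant. The upper bounds assume noiseless observations, and we make no claim about running time.

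## B Conventions and tools

Rescale so that $r=1$, and put $\kappa=1/\tau^\star$, so that $L=\lambda\kappa$. Let $B_T$ be the unit ball of $T$, $\omega_d$ its volume and $\mu$ its uniform law. Let $P$ be the orthogonal projection onto $T$, and call $U=PW$ the *shadow* of the window.

We use two classical facts.

- The norm of a symmetric multilinear map on a Euclidean space is attained on the diagonal (Banach, 1938).
- *Lévy's inequality.* A $1$-Lipschitz function on the unit sphere of $\mathbb R^k$ deviates from its mean by at least $t$ with probability at most $2e^{-c_*kt^2}$, where $c_*>0$ is absolute (Vershynin, 2018, §5.1).

Whenever $|u+f(u)|<1$, we have
$$\frac{\|D^2f(u)\|}{(1+\|Df(u)\|^2)^{3/2}}\le\frac1{\tau(W)}\le\sup_{\operatorname{conv}U}\|D^2f\|. \tag{3}$$
The right inequality is Taylor's theorem. For the left one, let $y'$ approach $y=u+f(u)$ above a line through $u$. Chords are stretched by at most $(1+\|Df(u)\|^2)^{1/2}$ in the limit. A vector $w\in T^\perp$ is at distance at least $|w|(1+\|Df(u)\|^2)^{-1/2}$ from $T_y$, as one sees by pairing it with the normal $w-Df(u)^{\top}w$.

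**Lemma B.1 (Checking along lines).** *Let $g$ be continuous on a ball. Suppose that along every unit-speed line it has an $L$-Lipschitz second derivative. Then $g$ is $C^2$ and $[g]\le L$.*

*Proof.* Mollifications of $g$ on smaller balls have third directional derivatives bounded by $L$. By Banach's theorem their third derivatives have norm at most $L$. Arzelà–Ascoli gives the claim in the interior, and it extends to the boundary by uniform continuity. □

**Lemma B.2 (Two radial functions).** *Let $\zeta_R(x)=\frac16(R-|x|)_+^3$ and $\phi_R=\zeta_R-2\zeta_{R/\sqrt2}$. Then $[\zeta_R]\le1$ on any ball contained in $\{|x|\ge R/\sqrt3\}$. Moreover $[\phi_R]\le1$ everywhere, and*
$$D\phi_R(0)=0,\qquad \|D^2\phi_R(0)\|=(\sqrt2-1)R,\qquad \|D\phi_R\|\le\tfrac12(\sqrt2-1)^2R^2 .$$

*Proof.* At radius $\rho$, the third derivative of $\varphi(|x|)$ in a direction with radial component $c\in[-1,1]$ is
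$$\varphi'''c^3+3\beta c(1-c^2),\qquad \beta=(\rho\varphi''-\varphi')/\rho^2 .$$
For $\zeta_R$ with $R/\sqrt3\le\rho<R$, we have $\varphi'''=-1$ and $\beta=(R^2-\rho^2)/(2\rho^2)\in[0,1]$. The expression is then a convex combination of $-c^3$ and $3c-4c^3$, so it lies in $[-1,1]$. This also covers $\phi_R$ for $\rho>R/\sqrt2$.

For $\rho<R/\sqrt2$, $\phi_R$ equals a constant plus $\rho^3/6-(\sqrt2-1)R\rho^2/2$. The expression becomes $(3c-c^3)/2\in[-1,1]$. Lemma B.1 now applies. The slope of $\phi_R$ is largest at $\rho=(\sqrt2-1)R$, which gives the last bound. □

**Lemma B.3 (Two-point bound; Anonymous, 2026).** *Suppose two windows coincide outside parts of uniform mass at most $p<1$ in each. Under any channel, distinguishing their uniform laws with both errors at most $\delta$ requires $n\ge(1/p-1)\log\frac1{2\delta}$.*

*Proof.* Let $\nu$ be uniform on the common part. Both sample laws dominate $(1-p)^n\nu^{\otimes n}$, and a channel preserves domination. The two errors therefore sum to at least $(1-p)^n$. Now use $-\log(1-p)\le p/(1-p)$. □

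The *planarity test* accepts when the sample spans a space of dimension at most $d$. It always accepts a flat window.

**Lemma B.4 (Planarity).** *For $n>d$, the planarity test accepts with probability at most $\sup_\Pi\Pr(Y\in\Pi)^{n-d}$, where $\Pi$ ranges over $d$-dimensional subspaces. If $\Pr(Y\in\Pi)>0$, then $\Pi$ is the graph of a linear map $A:T\to T^\perp$. At almost every zero of $f-A$, its first two derivatives also vanish.*

*Proof.* Since $PY$ has a density, the first $d$ points are almost surely linearly independent, and the others must fall in their span. For the same reason, $\Pr(Y\in\Pi)>0$ forces $P\Pi=T$. Finally, the derivative of a $C^1$ map vanishes almost everywhere on its zero set; apply this twice. □

## C Proofs for Section 3

### C.1 Proof of Theorem 3.3(i)

Here $\kappa\le\frac12$. Let $W_0$ be any $\frac12$-warranted window, with map $f_0$. The definition of reach at $y=0$ gives $|f_0|\le\frac18$ on the shadow. By continuity along rays, the graph over $\{|u|\le0.99\}$ lies in the open unit ball. Along a ray in this region, (3) shows that $s=\|Df_0\|$ satisfies $s'\le\frac14(1+s^2)^{3/2}$ almost everywhere. Hence $s/\sqrt{1+s^2}\le\frac14$, that is, $s\le1/\sqrt{15}<0.26$.

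Convolve $\phi_{5.4/\lambda}$ with a sufficiently narrow radial mollifier. The result is a smooth $\phi$, supported in the ball of radius $5.5/\lambda$, with
$$[\phi]\le1,\quad D\phi(0)=0,\quad \|D^2\phi(0)\|\ge2.23/\lambda,\quad \|D\phi\|\le2.51/\lambda^2 .$$
Choose $u_0\in T$ with $|u_0|=5.5/\lambda$ and a unit vector $w\in T^\perp$, and set
$$f_1=f_0\pm\tfrac L2\,\phi(\cdot-u_0)\,w .$$
Then $[f_1]\le L$, and the value and slope at the anchor are unchanged. For one of the two signs,
$$\|D^2f_1(u_0)\|\ge1.115\,\kappa>(16/15)^{3/2}\kappa .$$

The perturbation is supported in $\{|u|\le11/12\}$. On that ball both slopes are at most $0.26+2.51/48<0.32$, so both graphs stay within distance $1.05\cdot11/12<1$ of the anchor. Since $Df_1(u_0)=Df_0(u_0)$, (3) shows that the new window is unwarranted.

Over the bump both area elements are at most $1.05^d$, and both windows have volume at least $0.99^d\omega_d$. The altered parts therefore have mass at most
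$$\Big(\frac{1.05\cdot5.5}{0.99\,\lambda}\Big)^d\le(6/\lambda)^d .$$
Lemma B.3 finishes the proof. □

The perturbation is smooth and supported inside the window. The argument therefore also applies when $W_0$ is part of a closed $C^3$ manifold, with the modulus read in the anchor's chart.

### C.2 Proof of Theorem 3.3(ii)

Let $W$ be unwarranted and put $\Phi(u)=|u+f(u)|$, so that $U=\{\Phi\le1\}$. The function $\Phi$ is $\sqrt2$-Lipschitz. It increases strictly along rays, because $\|Df\|\le1$ and $|f(u)|<|u|$ for $u\ne0$.

We claim that $\|D^2f\|\ge\kappa$ somewhere in $U$. Suppose not. Then $\Phi^2$ has positive definite Hessian on $U$, since $|f|\,\|D^2f\|<1$ there. Given $u,u'\in U$, take the largest $t\le1$ with $[tu,tu']\subset U$. The function $\Phi^2$ is convex on this segment. If $t<1$, it is below $1$ at both ends and hence throughout, so $t$ could be increased. Thus $U$ is convex, and (3) gives $1/\tau(W)\le\kappa$, a contradiction.

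Let $u_0$ be a point of least norm in $U$ with $\|D^2f(u_0)\|\ge\kappa$. On $[0,u_0]$ we have $\|Df\|\le\frac12$ and $|f(u)|\le|u|/4$. The radial derivative of $\Phi$ there is at least $(7/8)/\sqrt{17/16}>5/6$. Move from $u_0$ towards the origin by $0.6/\lambda$, stopping at the origin if it is reached. The resulting point $u_1$ satisfies $|u_1|\le\Phi(u_1)\le1-1/(2\lambda)$.

The ball of radius $1/(3\lambda)$ about $u_1$ thus lies in $U$. Its points are at distance less than $1/\lambda=\kappa/L$ from $u_0$, so $D^2f\ne0$ on it. By Lemma B.4, every $d$-dimensional subspace $\Pi$ satisfies
$$\operatorname{vol}(W\setminus\Pi)\ge(3\lambda)^{-d}\omega_d,\qquad \operatorname{vol}(W\cap\Pi)\le\omega_d .$$
Hence $\Pr(Y\notin\Pi)\ge1/(\ell(3\lambda)^d+1)$, and the planarity test is sound at the stated sample size. □

## D Proof of Theorem 4.2

All asymptotic terms are uniform over windows, admissible laws and $D$. We assume $d\ge4$.

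### D.1 The lower bound

Trivially $N_\eta\ge1$, so we may assume that some $\theta$-pair exists. We first make its inequalities strict.

**Lemma D.1 (Creating slack).** *Suppose a $\theta$-pair exists and $\theta<\theta'<1$. Then there is a $\theta'$-pair, defined on a ball of radius greater than $1$, with $[g_1]<\lambda$ and with $\partial_1^2g_1(a_0,0)>1$ for some $|a_0|<1$.*

*Proof.* Put $s=\sqrt{\theta/\theta'}$. Let $\psi(z)$ be smooth, radial and supported in $\{|z|\le\theta\}$, with $\psi(0)=1$. Consider
$$g_0(a,sz)\qquad\text{and}\qquad g_1(a,sz)+\tfrac\epsilon2a_1^2\psi(z).$$
These agree for $|z|\ge\theta/s$, and the first satisfies (a). The second has $\partial_1^2\ge1+\epsilon$ at $(a_0,0)$.

Take a unit direction whose $z$-component has length $\sigma$. The added term is quadratic in $a$, so its third derivative in this direction is at most $C\epsilon\sigma$ in size. The third derivative of the second function is therefore bounded by
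$$\lambda\big(1-(1-s^2)\sigma^2\big)+C\epsilon\sigma\le\lambda+C'\epsilon^2 .$$
Multiply both functions by $1-\epsilon/2$. For small $\epsilon$, Lemma B.1 shows that both inequalities in (b) become strict. Move $a_0$ into the open disc by continuity. Finally, compose both functions with $x\mapsto s'x$, for $s'\in(s,1)$ close to $1$. □

Take such a pair and subtract the linear part of $g_0$ from both functions. By symmetry that linear part depends only on $a$, so they remain profiles. Lift them to $\mathbb R^2\times\mathbb R^{d-2}$ by $G_i(a,z)=g_i(a,|z|)$. Every line lies in the product of $\mathbb R^2$ with a two-dimensional subspace. By Lemma B.1, the lifts obey the same derivative bounds as the profiles.

Let $W_i$ be the part of $\operatorname{graph}(\kappa G_i)\subset\mathbb R^{d+1}$ inside the unit ball. By (3), $W_0$ is $\eta$-warranted.

To check $W_1$, we write it over its own tangent space at the anchor. Choose a unit vector $e$ and an angle $\alpha=O(\kappa)$ with $\kappa\nabla G_1(0)=e\tan\alpha$. After rotation by $\alpha$, the point $(u,\kappa G_1(u))$ has horizontal coordinate
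$$\Psi(u)=u+\big((\cos\alpha-1)\langle u,e\rangle+\kappa\sin\alpha\,G_1(u)\big)e$$
and height $\kappa\cos\alpha\,(G_1(u)-DG_1(0)u)$.

The $C^2$ norm and the modulus of $\Psi-\mathrm{id}$ are $O(\kappa^2)$, uniformly in $d$. Hence $\Psi$ is injective, its image contains the unit ball, and $\Psi^{-1}-\mathrm{id}$ obeys the same bounds there. By the chain rule, the new graph map has slope $O(\kappa)$ and modulus at most $\kappa([g_1]+O(\kappa^2))\le L$. Its Hessian at $\Psi(a_0,0)$ has norm at least $\kappa(\partial_1^2g_1(a_0,0)-O(\kappa^2))$. By (3), $W_1$ is unwarranted once $\kappa$ is small.

The two windows coincide over $\{|z|\ge\theta'\}$. In the original coordinates both have area element at most $2$, and both cover a ball of radius $1-O(\kappa^2)$. The remaining parts have mass at most
$$\frac{2\pi\,\omega_{d-2}\,\theta'^{\,d-2}}{\omega_d\,(1-O(\kappa^2))^d}=(\theta'+o(1))^d ,$$
since $\omega_d=2\pi\omega_{d-2}/d$. Lemma B.3 gives $\liminf N_\eta^{1/d}\ge1/\theta'$ under any channel. Let $\theta'\downarrow\theta$ and take the supremum over pairs. □

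### D.2 The upper bound

Fix $b>b_\eta(\lambda)$ and choose $\theta$ with $1/b<\theta<1/b_\eta(\lambda)$. Then $\theta<1$ and no $\theta$-pair exists. We construct a test that uses two batches of $n=\lceil b^d\rceil$ points and whose errors tend to zero. Constants $C,C_1,C_2$ depend only on $\lambda$ and $\theta$.

We start with two observations. Suppose $\|D^2f\|\le C\kappa$ on $B_T$. Then the area element lies between $1$ and $(1+C^2\kappa^2)^{d/2}=e^{o(d)}$. Also, the graph over a centred ball $B'$ of radius $1-o(1)$ lies in the open unit ball. The density $p$ of $u=PY$ with respect to $\mu$ therefore satisfies
$$p\le e^{o(d)}\ \text{ on }B_T,\qquad p\ge e^{-o(d)}\ \text{ on }B'. \tag{4}$$

An $\eta$-warranted window has $\|D^2f(0)\|\le\eta\kappa$, so $\|D^2f\|\le(1+\lambda)\kappa$ and (4) applies. Using (3) on $B'$ and the modulus bound on the remaining thin shell, we get
$$\|D^2f\|\le(\eta+o(1))\kappa\quad\text{on }B_T. \tag{5}$$

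**Step 1: screening.** For a polynomial $q(u)=\langle q_1,u\rangle+\langle u,Qu\rangle$ with $Q$ symmetric, put $\|q\|=\max(|q_1|,\|Q\|)$. Let $c=(1-\theta)^2/64$. Using the first batch, look for a $d$-dimensional subspace $\hat T$, with projection $\hat P$, such that
$$\max_i|Y_i-\hat PY_i|\le\kappa,\qquad \max_i|q(\hat PY_i)|\ge c\|q\|\ \text{ for every such }q\text{ on }\hat T. \tag{6}$$
Reject if there is none. The conditions are closed, so $\hat T$ can be chosen measurably.

*An $\eta$-warranted window passes with probability $1-o(1)$.* We show that $T$ itself satisfies (6). The first condition follows from (5).

For the second, let $\|q\|=1$. Separating the odd and even parts of $q$ gives a point $x_0$ with $|x_0|\le\frac12$ and $|q(x_0)|\ge\frac14$. For $u\in B'$, consider the three points $x_0+t(u-x_0)\in B'$ with $t\in\{\theta,(1+\theta)/2,1\}$. Lagrange extrapolation from these nodes to $t=0$ has coefficients of total size at most $8/(1-\theta)^2$. So $|q|\ge2c$ at one of the three points. Each of the three homotheties scales volume by at least $\theta^d$, whence
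$$\mu\big(B'\cap\{|q|\ge2c\}\big)\ge\theta^d\mu(B')/3 .$$
By (4), the batch misses this set with probability at most $\exp(-(b\theta)^de^{-o(d)})$. Take a union bound over a $c/2$-net of $\{\|q\|=1\}$, which has $e^{O(d^2)}$ elements. Since $|q|\le2\|q\|$ on $B_T$, the second condition follows.

*If any window of modulus at most $L$ passes, then*
$$\|P-\hat P\|\le C\kappa,\qquad \|D^2f\|\le C\kappa\ \text{ on }B_T. \tag{7}$$
Indeed, $\|Df\|\le1$ and Taylor's theorem give $\|D^2f(0)\|\le1+L/2\le2$. For a unit vector $w\in T^\perp$, define
$$q_w(y)=\big\langle w,\;y-\tfrac12D^2f(0)[Py,Py]\big\rangle .$$
This polynomial is $3$-Lipschitz on the ambient unit ball, and $|q_w(Y_i)|\le L/6$. By (6), its restriction to $\hat T$ has norm at most $(3+\lambda/6)\kappa/c$.

The linear part gives $|\hat Pw|\le C\kappa$ for every such $w$. As the two subspaces have equal dimension, $\|P-\hat P\|\le C\kappa$. In particular $P$ maps $\hat T$ onto $T$, and $|Py|\ge|y|/2$ for $y\in\hat T$. The quadratic part then gives $\|D^2f(0)\|\le C\kappa$, and the modulus bound proves (7).

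From now on, condition on a first batch that passed. Both (4) and (7) hold. Define
$$F(u)=\kappa^{-1}(I-\hat P)\big(u+f(u)\big).$$
Then $F(0)=0$, $\|DF\|\le C_1$ and $D^2F=\kappa^{-1}(I-\hat P)D^2f$. The value of $F$ at $u=PY$ is observable, since it equals $\kappa^{-1}(I-\hat P)Y$.

**Step 2: estimating rotational averages.** A *frame* is a linear isometry $E:\mathbb R^2\to\mathbb R^D$. Put
$$\pi_E(y)=\big(E^\top y,\ |y-EE^\top y|\big)\in\mathbb R^3 .$$
For a frame in $T$, let $F_E(a,\rho)$ be the mean of $F$ over the sphere $\{u\in T:\pi_E(u)=(a,\rho)\}$. This is the average of $F$ over the orthogonal maps of $T$ that fix the plane of $E$ pointwise. Hence, for every unit $w\in\mathbb R^D$, the function $\langle w,F_E\rangle$ is a profile. It inherits the derivative bounds of $F$, and it equals $\langle w,F(Ea)\rangle$ at $(a,0)$.

Let $\gamma\in(0,1)$ be a constant, to be chosen in Step 3. Fix a finite $\gamma$-dense subset $\mathcal Z$ of
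$$\mathcal V=\{(a,\rho):|a|^2+\rho^2<1,\ \rho>\theta\}.$$
Fix also a $\gamma/8$-net $\mathcal E$ of the frames in $\hat T$, of size $e^{O(d)}$. Call a frame $E$ in $T$ and a frame $\hat E\in\mathcal E$ *matched* if $\|E-\hat E\|\le\gamma/6$. By (7), for large $d$ every frame of either kind has a match.

For $\hat E\in\mathcal E$ and $x\in\mathcal Z$, the corresponding *cell* is $\{y:|\pi_{\hat E}(y)-x|\le\gamma\}$. Let $\hat F_{\hat E}(x)$ be the mean of $\kappa^{-1}(I-\hat P)Y$ over the second-batch points in this cell. We claim that, with probability $1-o(1)$, no cell is empty and
$$|\hat F_{\hat E}(x)-F_E(x)|\le C_2\sqrt\gamma\qquad\text{for all matched }E,\hat E\text{ and all }x\in\mathcal Z. \tag{8}$$
Here $C_2$ does not depend on $\gamma$.

Fix matched frames and $x=(a,\rho)\in\mathcal Z$. With $u=PY$ and $d$ large,
$$|\pi_{\hat E}(Y)-\pi_E(u)|\le|f(u)|+3\|E-\hat E\|\le2\gamma/3 .$$
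Thus the event that $Y$ lies in the cell contains $\{|\pi_E(u)-x|\le\gamma/3\}$ and is contained in $O=\{|\pi_E(u)-x|\le2\gamma\}$. Under $\mu$, the vector $\pi_E(u)$ has density $\frac{d(d-2)}{2\pi}\rho^{d-3}$ on the unit half-ball. Since $x$ is a fixed interior point, (4) gives
$$\Pr(\text{cell})\ge\rho^de^{-o(d)},\qquad \mu(O)\le\rho^de^{2\gamma d/\theta+o(d)} . \tag{9}$$

Fix a unit vector $w$, and call $u$ *bad* if $|\langle w,F(u)-F_E(\pi_E(u))\rangle|>t$. Apply Lévy's inequality on each level sphere of $\pi_E$, and then use (4) and (9):
$$\Pr(\text{bad}\mid\text{cell})\le2\exp\Big(\frac{2\gamma d}\theta-\frac{c_*(d-2)t^2}{C_1^2}+o(d)\Big).$$
For $t=C\sqrt\gamma$ with $C$ large, this tends to zero. At all other points of the cell, $\langle w,F(u)\rangle$ is within $t+2C_1\gamma$ of $\langle w,F_E(x)\rangle$. Since $|F|\le C_1$ and $w$ is arbitrary,
$$\big|\mathbb E[F(u)\mid\text{cell}]-F_E(x)\big|\le t+2C_1\gamma+o(1).$$
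This bound is deterministic and holds for every matched $E$.

It remains to control the sampling error. By (9) and Chernoff's bound, a cell receives $m\ge(b\theta)^de^{-o(d)}$ points, except with probability doubly exponentially small in $d$. Given $m$, these points are i.i.d. from the conditional law. A second-moment bound and the bounded-differences inequality put their mean within $C_1/\sqrt m+\gamma$ of its expectation, except with probability $e^{-m\gamma^2/(2C_1^2)}$. This estimate does not involve $D$. A union bound over the $e^{O(d)}$ cells proves (8).

**Step 3: the decision.** Let $\mathcal G_0$ be the set of profiles satisfying
$$\|Dg\|\le C_1,\qquad \|D^2g\|\le\eta+\gamma,\qquad [g]\le\eta\lambda .$$
Let $\mathcal G_1$ be the set of profiles satisfying
$$\|Dg\|\le C_1,\qquad \max_{|a|\le1}\partial_1^2g(a,0)\ge1-\gamma,\qquad [g]\le\lambda .$$
Choose $\gamma$ so small that
$$\sup_{\mathcal V}|g_0-g_1|>2(C_1+C_2)\sqrt\gamma\qquad\text{for all }g_0\in\mathcal G_0,\ g_1\in\mathcal G_1. \tag{10}$$
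Such a $\gamma$ exists. Otherwise there would be counterexamples with $\gamma\to0$. The gradient and modulus bounds also bound their Hessians, so Arzelà–Ascoli would give a subsequence converging in $C^2(\mathbb B)$. Its limit would be a $\theta$-pair.

The test accepts if screening succeeds, no cell is empty, and the following condition holds: *for every $\hat E\in\mathcal E$ and every unit $w\in\mathbb R^D$, some $g_0\in\mathcal G_0$ is within $C_2\sqrt\gamma$ of $\langle w,\hat F_{\hat E}\rangle$ on $\mathcal Z$.*

*Power.* Let the window be $\eta$-warranted. Screening succeeds and (8) holds with probability $1-o(1)$. Given $\hat E$ and $w$, take a matched $E$ and put $g_0=\langle w,F_E\rangle$. By (5), $g_0\in\mathcal G_0$, so the test accepts.

*Soundness.* Let the window be unwarranted, and suppose that screening succeeds and (8) holds. By (3), there are $u_0\in B_T$ and unit vectors $v\in T$, $w\in T^\perp$ with
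$$D^2f(u_0)[v,v]=\kappa'w,\qquad \kappa'>\kappa. \tag{11}$$
Choose a frame $E$ in $T$ whose first vector is $v$ and whose plane contains $u_0$. Then $g_1=\langle w,F_E\rangle$ satisfies
$$\partial_1^2g_1(E^\top u_0,0)\ge|(I-\hat P)w|^2=1-o(1),$$
so $g_1\in\mathcal G_1$.

If the test accepted, then (8), applied to a match of $E$, would give $g_0\in\mathcal G_0$ within $2C_2\sqrt\gamma$ of $g_1$ on $\mathcal Z$. The two profiles would be within $2C_2\sqrt\gamma+2C_1\gamma$ on $\mathcal V$, contradicting (10). The acceptance probability is therefore $o(1)$.

Thus $N_\eta\le2\lceil b^d\rceil$ for large $d$. Letting $b\downarrow b_\eta(\lambda)$ completes the proof. □

## E Proof of Theorem 5.1

**Part (i).** For a $\theta$-pair put $h=g_1-g_0$. Then $[h]\le(1+\eta)\lambda$ and $\partial_1^2h(a_0,0)\ge1-\eta$, while $D^2h=0$ on $\mathbb B\cap\{|z|\ge\theta\}$. That set contains $(\sqrt{1-\theta^2}\,a_0,z)$ for any $|z|=\theta$. Comparing the Hessians at this point and at $(a_0,0)$ gives
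$$\Lambda^{-2}\le\big(1-\sqrt{1-\theta^2}\big)^2+\theta^2=2-2\sqrt{1-\theta^2}<2 .$$
Hence $\Lambda>1/\sqrt2$ and $\theta^2\ge(4\Lambda^2-1)/(4\Lambda^4)$.

**Part (ii).** Define $t$ by $(\sqrt3-1)t=(1-\eta)/\lambda\le1$. With $e_1$ the first coordinate vector, set
$$g_0=\tfrac\eta2a_1^2,\qquad g_1(x)=g_0(x)+\lambda\,\zeta_{\sqrt3t}\big(x-(1+t)e_1\big).$$
Every point of $\mathbb B$ is at distance at least $t$ from $(1+t)e_1$, so $[g_1]\le\lambda$ by Lemma B.2. Since $1+t\ge\sqrt3t$, we have $g_1(0)=0$. Also $\partial_1^2g_1(e_1)=\eta+\lambda(\sqrt3-1)t=1$.

Put $\xi=1-t^2/(1+t)$, which is positive because $t<1.4$. Consider a point of $\mathbb B$ where $g_1\ne g_0$. If $a_1>\xi$, then $|z|^2<1-\xi^2$ because the point lies in $\mathbb B$. If $a_1\le\xi$, then
$$|z|^2<3t^2-(1+t-\xi)^2=1-\xi^2 .$$
So $(g_0,g_1)$ is a $\theta$-pair with $\theta=\sqrt{1-\xi^2}<1$. Moreover $\theta<\sqrt2\,t<2(1-\eta)/\lambda$.

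**Part (iii).** Use the planarity test with $d+1$ points. Suppose it fails to be sound along a subsequence. By Lemma B.4, there are unwarranted windows and linear maps $A$ for which $\Pr(PY\in Z)>\delta$, where $Z$ is the set on which $f-A$ vanishes together with its first two derivatives. Since $Z$ is nonempty, $\|D^2f\|\le2L$. So (4) applies, and $\mu(Z)\ge e^{-o(d)}$.

Choose $u_0,v,w$ as in (11), with the corresponding frame $E$, and put $h=\kappa^{-1}\langle w,f-A\rangle$. Then $h(0)=0$, $[h]\le\lambda$, and
$$\|D^jh(u)\|\le\lambda\operatorname{dist}(u,Z)^{3-j},\qquad j=0,1,2. \tag{12}$$

Fix $\epsilon\in(0,1)$. The part of $B_T$ within distance $1-\epsilon$ of the plane of $E$ has exponentially small $\mu$-measure. Hence some level sphere $\{\pi_E=(a,\rho)\}$ with $\rho\ge1-\epsilon$ meets $Z$ in relative measure at least $e^{-o(d)}$. By Lévy's inequality, $\operatorname{dist}(\cdot,Z)$ has mean $o(1)$ on this sphere. Corresponding points of this sphere and of $\{\pi_E=(0,1)\}$ are at most $\sqrt{2\epsilon}$ apart. As $\epsilon$ is arbitrary, the mean on the latter sphere is also $o(1)$.

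By (12), the rotational average $h_E$ and its first two derivatives are uniformly bounded, and they tend to zero on the circle $\Gamma=\{a=0,\ |z|=1\}\subset\mathbb B$. A subsequence converges in $C^2$ to a profile $g$ that satisfies (b) and vanishes to second order on $\Gamma$. Writing $\Delta=\operatorname{dist}(\cdot,\Gamma)$, we have $\|D^jg\|\le\lambda\Delta^{3-j}$ for $j\le2$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $k\ge1$ let $\chi_k=\chi\big(k^{-1}\log(1/\Delta)\big)$, extended by zero on $\Gamma$. Then $\|D^j\chi_k\|\le C/(k\Delta^j)$ for $j=1,2,3$, so the product rule gives $[\chi_kg]\le\lambda+C'/k$.

The profile $\chi_kg$ agrees with $g$ near $\{z=0\}$. It vanishes near $\Gamma$, and hence on $\mathbb B\cap\{|z|\ge\theta\}$ for some $\theta<1$. Therefore $(0,\chi_kg)$ is a $\theta$-pair for $\eta=0$ and parameter $\lambda+C'/k$. Letting $k\to\infty$ gives $\lambda_c(0)\le\lambda$, contrary to the hypothesis. □
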